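\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\rank}{rank}

\title{Bayesian Generalization Error in Latent Dirichlet Allocation and Stochastic Matrix Factorization by a Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Dirichlet allocation (LDA) and stochastic matrix factorization (SMF) are singular statistical models whose Bayesian generalization errors are governed by a common real log canonical threshold (RLCT). Hayashi and Watanabe bounded this RLCT from above and determined it in three cases, using transformations of ideals and blow-ups.

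We give a short proof of their theorem from linear algebra and calculus. The bound is read off from the codimensions of two manifolds of true parameters, each supplied by one application of the implicit function theorem. The proof needs no normal form of the singularity, no RLCT of another model, and no assumption on the ranks of the true factors. The resulting bound is slightly sharper than the original one.
\end{abstract}

\section{Introduction}

\subsection{Latent Dirichlet Allocation}
Latent Dirichlet allocation (LDA) \cite{BNJ} describes a collection of documents through a small number of topics. A topic is a distribution on the vocabulary, and each document draws its words from its own mixture of topics. Since the true number $H_0$ of topics is unknown, the number $H$ used in the model often exceeds it. To compare such models, one needs to know how much the redundant topics add to the generalization error.

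\subsection{Stochastic Matrix Factorization}
A matrix is called stochastic if each of its columns is a probability vector. In stochastic matrix factorization (SMF) \cite{Adams,HW}, a stochastic matrix is approximated by a product $AB$ of two others. If the columns of $A$ are the topics and those of $B$ are the mixing proportions, then the columns of $AB$ are the word distributions of LDA. The two models therefore have the same set of true parameters, namely the set of stochastic factorizations of one fixed matrix.

\subsection{Bayesian Learning Theory}
Under the standard conditions of singular learning theory \cite{Wat}, the generalization error $G_n$ and the free energy $F_n$ for sample size $n$ satisfy
\[
\mathbb{E}[G_n]=\frac{\lambda}{n}+o\Bigl(\frac1n\Bigr),\qquad
F_n=nS_n+\lambda\log n+O_p(\log\log n).
\]
Here $S_n$ is the empirical entropy and $\lambda$ is the real log canonical threshold (RLCT). A bound on $\lambda$ thus bounds both quantities.

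Hayashi and Watanabe \cite{HW} showed that LDA and SMF share their RLCT. They bounded it for all $H\ge H_0$ and found it exactly for $H\le2$. Their proof passes through four lemmas, repeated changes of variables and of ideal generators, a result on non-negative matrix factorization (NMF), and blow-ups.

For true factors of full rank, Hayashi \cite{Hay} later obtained the exact value. He reduced the problem to reduced rank regression, which Aoyagi and Watanabe \cite{AW} had solved by blow-ups. Treisman \cite{Tre} has reproved the Aoyagi--Watanabe formula by a local normal form, followed by a count of arcs or an integration over singular values. Hayashi, Maeda and Esaki \cite{HME} combined a local normal form with that formula to bound the RLCT of NMF. For linear networks, the RLCT is known to equal half the codimension of the set of true parameters \cite{PR,Tre}. This suggests looking at the dimension of that set directly.

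\subsection{Main Contribution and Structure of Paper}
This paper makes two contributions.
\begin{enumerate}
\item It proves the whole Main Theorem of \cite{HW}, including its exact values, by elementary means and without using any of the RLCT computations above.
\item The same proof lowers the cost of a redundant topic in that theorem from $\frac12\min\{M-1,N\}$ to $\frac12\min\{M-1,N-1\}$, for true factors of any rank. Here $M$ is the vocabulary size and $N$ is the number of documents.
\end{enumerate}
Section~\ref{sec:main} fixes the setting and states the theorem. Section~\ref{sec:prep} collects one standard proposition and two lemmas. Section~\ref{sec:proof} proves the theorem, and Section~\ref{sec:disc} discusses its scope and the origin of its ingredients. The lemmas, which are needed only for the exact values, are proved in Appendix~\ref{app}.

\section{Framework and Main Result}\label{sec:main}

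\subsection{Framework of LDA and SMF}
Throughout, $M,N\ge2$ and $H\ge H_0\ge1$. We write $\one$ for a column of ones, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathrm S(m,n)$ for the set of $m\times n$ stochastic matrices. The parameter set is the polytope
\[
W=\mathrm S(M,H)\times\mathrm S(H,N),\qquad d=\dim W=H(M-1)+(H-1)N.
\]
Smaller parameter sets are treated in Remark~\ref{rem:domain}. We identify the affine hull $\{(A,B):\one^TA=\one^T,\ \one^TB=\one^T\}$ of $W$ with $\R^d$ by deleting the last rows of $A$ and $B$. The interior of $W$ consists of the pairs with positive entries. A tangent vector is a pair $(X,Y)$ with $\one^TX=0$ and $\one^TY=0$.

The true matrix is $C_0=(c^0_{ij})=A_0B_0$, where $A_0\in\mathrm S(M,H_0)$ and $B_0\in\mathrm S(H_0,N)$ have positive entries. As in \cite{HW}, this factorization is minimal: $C_0$ has no such factorization with fewer than $H_0$ topics. Put
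\[
F(A,B)=AB-C_0,\qquad\text{so that}\qquad dF_{(A,B)}(X,Y)=XB+AY.
\]
Let $q_j>0$ be the probability of document $j$. The error functions of LDA and SMF are, respectively,
\[
\KL(A,B)=\sum_{j=1}^Nq_j\sum_{i=1}^Mc^0_{ij}\log\frac{c^0_{ij}}{(AB)_{ij}},
\qquad \Phi(A,B)=\|F(A,B)\|^2 .
\]

\begin{defi}[RLCTs of LDA and SMF]
For $f=\KL$ and $f=\Phi$, the number
\begin{equation}\label{eq:def}
\sup\Bigl\{s\ge0:\int_Wf^{-s}\,dA\,dB<\infty\Bigr\}
\end{equation}
is denoted by $\lambda_{LDA}$ and $\lambda_{SMF}$, respectively.
\end{defi}

This is the usual equivalent form of the definition in \cite{HW}, where $-\lambda$ is the largest pole of $\zeta(z)=\int_Wf^z$. Indeed, $\zeta$ is the Laplace transform of a positive measure. By Landau's theorem, such a transform is holomorphic inside its region of convergence and singular at its abscissa of convergence \cite[Ch.~II, \S5]{Wid}.

\subsection{Main Theorem}

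\begin{thm}[Equivalence of LDA and SMF \cite{HW}]\label{thm:equiv}
$\lambda_{LDA}=\lambda_{SMF}$.
\end{thm}

\begin{thm}[Main Theorem]\label{thm:main}
The common RLCT $\lambda$ of LDA and SMF satisfies
\begin{equation}\label{eq:main}
\lambda\le\frac12\bigl[M-1+(H_0-1)(M+N-3)+(H-H_0)\min\{M-1,N-1\}\bigr].
\end{equation}
Equality holds whenever $H\le2$, that is,
\[
\lambda=\begin{cases}
(M-1)/2 & (H=H_0=1),\\
(2M+N-4)/2 & (H=H_0=2),\\
\min\{M-1,\ (M+N-2)/2\} & (H=2,\ H_0=1).
\end{cases}
\]
\end{thm}

The inequality of \cite{HW} has $N$ in place of $N-1$ inside the minimum, so it follows from \eqref{eq:main}. For the form of the third exact value, see Remark~\ref{rem:misprint}.

\section{Preparations}\label{sec:prep}

In this section and in the appendix, $\lambda$ means $\lambda_{SMF}$. Thus $2\lambda$ is the supremum of the $s$ for which $\|F\|^{-s}$ is integrable on $W$. The only integral we need is the following, which is evaluated in polar coordinates:
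\begin{equation}\label{eq:polar}
\|x\|^{-s}\text{ is integrable near }0\in\R^c\iff s<c\qquad(c\ge1).
\end{equation}

\begin{prop}\label{prop}
Let $c\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $F$ vanishes on a non-empty smooth submanifold of codimension $c$ in the interior of $W$, then $2\lambda\le c$.
\item[(b)] If $\rank dF\ge c$ at every zero of $F$ in $W$, then $2\lambda\ge c$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Take local coordinates $(x,y)\in\R^c\times\R^{d-c}$ in which the submanifold is $\{x=0\}$. Since $F$ is smooth, locally $\|F\|\le L\|x\|$ for a constant $L$. By \eqref{eq:polar}, $\|F\|^{-s}$ is not integrable for $s\ge c$.

(b) Near each zero, some $c$ entries of $F$ form a part $x$ of a coordinate system of $\R^d$, and $\|F\|\ge\|x\|$. By \eqref{eq:polar}, $\|F\|^{-s}$ is integrable there for $0\le s<c$. It is bounded near every other point of $W$, and $W$ is compact.
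\end{proof}

The next two lemmas supply the lower bounds for the exact values. Their proofs are in Appendix~\ref{app}.

\begin{lem}\label{lem:full}
If $\rank C_0=H$, then $2\lambda\ge d-H(H-1)$.
\end{lem}

\begin{lem}\label{lem:two}
If $H=2$ and $H_0=1$, then $2\lambda\ge M-1+\min\{M-1,N-1\}$.
\end{lem}

\section{Proof of the Main Theorem}\label{sec:proof}

We first pass from LDA to SMF.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
For positive probability vectors $c$ and $p$, Pinsker's inequality and $\log t\le t-1$ give
\[
\frac12\|p-c\|^2\le\sum_ic_i\log\frac{c_i}{p_i}\le\sum_i\frac{(p_i-c_i)^2}{p_i}.
\]
Apply this to the columns of $C_0$ and $AB$. On the set where $\|F\|\le\frac12\min_{i,j}c^0_{ij}$, each of $\KL$ and $\Phi$ is at most a constant multiple of the other. Off that set, both are bounded away from zero. Hence $\KL^{-s}$ and $\Phi^{-s}$ are integrable for the same $s\ge0$.
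\end{proof}

The idea for the upper bound is to confine either the columns of $A$ or the rows of $B$ to the span of the true ones. After either restriction, $AB=C_0$ becomes a regular system of equations, and it remains to count them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U\subset\R^M$ be the column space of $A_0$, and let $V\subset\R^N$ be the row space of $B_0$. Their dimensions $\alpha$ and $\beta$ lie between $1$ and $H_0$.

Choose positive weights $t_{H_0},\dots,t_H$ with sum $1$. Form $A_*$ from $A_0$ by repeating its last column until there are $H$ columns. Form $B_*$ from $B_0$ by replacing its last row $b$ with the rows $t_{H_0}b,\dots,t_Hb$. Then $w_*=(A_*,B_*)$ is a zero of $F$ in the interior of $W$. The column space of $A_*$ is $U$, and the row space of $B_*$ is $V$.

\medskip\noindent\emph{Step 1: restricting $A$.}
Let $E_1\subset\R^d$ be the affine subspace on which all columns of $A$ lie in $U$. It contains $w_*$ and has codimension $H(M-\alpha)$. The map $F$ sends $E_1$ into
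\[
T_1=\{Z\in\R^{M\times N}:\text{the columns of $Z$ lie in $U$},\ \one^TZ=0\},
\qquad\dim T_1=N(\alpha-1).
\]
Every $Z\in T_1$ can be written as $A_*Y$, and then $\one^TY=\one^TA_*Y=\one^TZ=0$. So $(0,Y)$ is tangent to $E_1$, and $dF_{w_*}(0,Y)=Z$. Thus $F:E_1\to T_1$ is a submersion at $w_*$. By the implicit function theorem, its zeros near $w_*$ form a manifold whose codimension in $\R^d$ is
\[
c_1=H(M-\alpha)+N(\alpha-1)=M-1+(H-1)(M-1)+(\alpha-1)(N-H).
\]

\medskip\noindent\emph{Step 2: restricting $B$.}
Let $E_2\ni w_*$ be the affine subspace on which all rows of $B$ lie in $V$. These rows add up to $\one^T=\one^TB_0\in V$, so the condition on the last row follows from the others. Hence $E_2$ has codimension $(H-1)(N-\beta)$. The map $F$ sends $E_2$ into
\[
T_2=\{Z\in\R^{M\times N}:\text{the rows of $Z$ lie in $V$},\ \one^TZ=0\},
\qquad\dim T_2=(M-1)\beta .
\]
Given $Z\in T_2$, solve $XB_*=Z$ in the first $M-1$ rows, and define the last row of $X$ by $\one^TX=0$. Then $(X,0)$ is tangent to $E_2$, and $dF_{w_*}(X,0)=Z$. As in Step~1, we obtain a manifold of zeros through $w_*$, now of codimension
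\[
c_2=(H-1)(N-\beta)+(M-1)\beta=M-1+(H-1)(N-1)+(\beta-1)(M-H).
\]

\medskip\noindent\emph{Step 3: the bound.}
Proposition~\ref{prop}(a) yields
\begin{equation}\label{eq:sharp}
2\lambda\le\min\{c_1,c_2\}.
\end{equation}
We also have
\[
(\alpha-1)(N-H)\le(H_0-1)(N-2),\qquad(\beta-1)(M-H)\le(H_0-1)(M-2).
\]
For $H=1$ all four products vanish. For $H\ge2$ the inequalities follow from $1\le\alpha,\beta\le H_0$ and $M,N\ge2$. Substituting them gives
\begin{align*}
c_1&\le M-1+(H_0-1)(M+N-3)+(H-H_0)(M-1),\\
c_2&\le M-1+(H_0-1)(M+N-3)+(H-H_0)(N-1),
\end{align*}
which proves \eqref{eq:main}.

\medskip\noindent\emph{Step 4: equality.}
A stochastic matrix of rank one has identical columns, so it factors through a single topic. By minimality, $\rank C_0=H_0$ whenever $H_0\le2$. Lemma~\ref{lem:full} therefore gives $2\lambda\ge M-1$ for $H=H_0=1$, and $2\lambda\ge2M+N-4$ for $H=H_0=2$. Lemma~\ref{lem:two} covers $H=2$, $H_0=1$. In each case the lower bound agrees with \eqref{eq:main}.
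\end{proof}

\begin{rem}\label{rem:misprint}
For $H=2$ and $H_0=1$, the computation in \cite{HW} also arrives at $\min\{M-1,(M+N-2)/2\}$. When this minimum is written out by cases in the arXiv text, the two conditions are interchanged: the value $M-1$ belongs to $M\le N$, not to $M\ge N$. This is a misprint. For $M=4$ and $N=2$, the printed value $3$ would exceed the bound $5/2$ of the same theorem.
\end{rem}

\begin{rem}\label{rem:domain}
In \cite{HW} the entries of $A$ and $B$ range over a compact set $K\subset[0,1]$. Our upper bound uses only a neighborhood of $w_*$, and shrinking the domain cannot decrease \eqref{eq:def}. So both theorems hold on every compact subset of $W$ that contains a neighborhood of $w_*$ for some choice of weights. Taking $t_{H_0}$ close to $1$, we cover every $K$ that is a neighborhood in $[0,1]$ of $0$ and of the entries of $A_0$ and $B_0$. Some condition of this kind is implicit in \cite{HW}, since an arbitrary compact $K$ may have measure zero.
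\end{rem}

\section{Discussion}\label{sec:disc}

\subsection{Tightness of the Upper Bound}
The estimate \eqref{eq:sharp} can be stronger than \eqref{eq:main}. If $H=H_0=\rank C_0$, then $\alpha=H$ and $c_1=d-H(H-1)$. Lemma~\ref{lem:full} then gives the exact value
\[
\lambda=\frac{H(M+N-H)-N}{2}
\]
for every such $H$, in agreement with \cite{Hay}. In general our bounds are not exact. We do not reprove the full formula of \cite{Hay}, nor do we determine the order of the pole.

\subsection{Robustness of the Result}
Minimality does not force $A_0$ and $B_0$ to have full rank, so the Main Theorem includes cases outside the hypotheses of \cite{Hay}. To see this, let $S=(I+\Pi)/2$, where $\Pi$ is the $4\times4$ cyclic shift. This is the classical matrix of rank $3$ and non-negative rank $4$ \cite{CR}. Put $B_0=(1-\delta)I+\delta\one\one^T/4$ and $A_0=SB_0$, so that $\rank A_0=3$ for $0<\delta<1$. The stochastic products with at most three topics form a compact set that misses $S$. Since $A_0B_0\to S$ as $\delta\to0$, the positive factorization $A_0B_0$ is minimal with $H_0=4$ for small $\delta$.

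The count also applies to NMF with entries in $[0,R]$ and true factors with entries in $(0,R)$. Without the conditions on column sums, Steps~1 and~2 give the codimensions $H(M-\alpha)+N\alpha$ and $H(N-\beta)+M\beta$. If $H_0\le\min\{M,N\}$, then $\alpha(N-H)\le H_0(N-H_0)$ and $\beta(M-H)\le H_0(M-H_0)$. Hence
\[
2\lambda_{NMF}\le(H-H_0)\min\{M,N\}+H_0(M+N-H_0),
\]
which is the bound of \cite{HME} for this parameter set.

\subsection{Novelty of Proof}
Several ingredients are known. Proposition~\ref{prop} is standard; see \cite[Ch.~7]{Wat} and \cite[Lemma~2.1]{Tre} for part~(a), and \cite[Theorem~2.1]{Gra} for the constant-rank form of part~(b). Duplicating a component is a familiar device for mixture models \cite{YW}. The comparison of $\KL$ with $\Phi$ is also the route to Theorem~\ref{thm:equiv} in \cite{HW}. The number $H(H-1)$ in Lemma~\ref{lem:full} is Adams's count of free parameters \cite{Adams}, and the rank of $(X,Y)\mapsto XB+AY$ without sum constraints is used in \cite{HME}. The coordinates in Lemma~\ref{lem:two} are those of \cite{HW}, except that we center at the mean document rather than the first one. This turns an equivalence of ideals into an identity.

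What we add is the use of the two affine subspaces $E_1$ and $E_2$. The earlier proofs transform $\Phi$ near a singular point until they reach a function whose RLCT is known or can be found by blow-ups. On $E_1$ and $E_2$ the equations are already regular, so no such transformation is needed. True and redundant topics are handled together, and the general bound no longer depends on the special cases.

\section{Conclusion}
The Hayashi--Watanabe bound on the RLCT of LDA and SMF follows from counting the equations of two smooth families of true parameters. Their exact values follow from the dimension of one kernel and from one orthogonal decomposition. The corresponding bounds on the Bayesian generalization error and the free energy thus require no blow-ups specific to these models.

\appendix
\section{Proof of Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
Let $(A,B)\in W$ satisfy $AB=C_0$. Since $\rank C_0=H$, the matrix $A$ is injective and $B$ has a right inverse $Q$. Suppose that a tangent vector $(X,Y)$ satisfies $XB+AY=0$, and put $P=-YQ$. Then $X=AP$. Hence $A(PB+Y)=0$, and so $Y=-PB$. Moreover, $\one^TP=\one^TAP=\one^TX=0$. Therefore
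\[
\ker dF_{(A,B)}\subset\{(AP,-PB):P\in\R^{H\times H},\ \one^TP=0\},
\]
a space of dimension at most $H(H-1)$. Proposition~\ref{prop}(b) gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Here $C_0=a^0\one^T$ for a probability vector $a^0$. Let $a_1,a_2$ be the columns of $A$, let $b^T$ be the first row of $B$, and let $\bar b$ be the mean of its entries. Put
\[
u=a_1-a_2,\qquad v=b-\bar b\one,\qquad x=a_2+\bar b\,u-a^0 .
\]
These vectors have sum zero, so they range over spaces of dimensions $M-1$, $N-1$ and $M-1$, respectively. The map $(A,B)\mapsto(x,u,v,\bar b)$ is an invertible linear change to $(a_2,u,v,\bar b)$, followed by a shear in $a_2$. It is therefore injective with constant non-zero Jacobian, and the image of $W$ is bounded.

Since $F=x\one^T+uv^T$ and $v$ is orthogonal to $\one$,
\[
\|F\|^2=N\|x\|^2+\|u\|^2\|v\|^2 .
\]
Thus $\|F\|\ge\|x\|$ and $\|F\|\ge\|u\|\|v\|$. For $s,t\ge0$ it follows that
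\[
\|F\|^{-(s+t)}\le\|x\|^{-s}\,\|u\|^{-t}\,\|v\|^{-t}.
\]
By \eqref{eq:polar} and Fubini's theorem, the right side is integrable on bounded sets when $s<M-1$ and $t<\min\{M-1,N-1\}$. Letting $s$ and $t$ increase to these limits proves the lemma.
\end{proof}

\end{document}
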